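# Online conformal inference for multi-step forecasting with an optimal delay term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outcome of an $h$-step-ahead prediction interval is known only $h$ periods after it is issued. The bound of Wang & Hyndman (2024) on the cumulative coverage error therefore contains an additive term $h$. We give a deterministic method for which this term is replaced, on every score sequence, by the coverage error of a baseline forecaster over the last $h$ periods, plus an explicit local remainder. If empirical frequencies over $\ell$ periods fluctuate by at most $M\ell^\nu$ counts, with $\nu<1$, the cumulative error is at most $(1+o(1))Mh^\nu$ at all times. For weakly dependent scores its root mean square is $O(\sqrt h)$. One tuning attains both bounds and the best possible worst-case range, and we prove lower bounds with the same leading constants. We also show that ordinary quantile tracking passes from order $h^\nu$ to order $h$ when the product of learning rate, score density and horizon crosses $\pi/2$.

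**Keywords:** Conformal prediction; Coverage guarantee; Delayed feedback; Discrepancy; Minimax optimality.

## 1 Introduction

A forecaster follows a time series $\{y_t\}$, about which nothing is assumed, and at time $t-h$ must issue a prediction set for $y_t$. The set contains the values whose nonconformity score is at most a threshold $q_t$. Number the forecasts $t=1,2,\ldots$, and write $s_t$ for the realized score. For a target miscoverage rate $\alpha\in(0,1)$, the *cumulative coverage error* is

$$E_T=\sum_{t=1}^T(\mathrm{err}_t-\alpha),\qquad \mathrm{err}_t=\mathbb 1\{s_t>q_t\},$$

with $E_T=0$ for $T\le0$. Empirical coverage differs from $1-\alpha$ by $|E_T|/T$. We call a forecast *vacuous* if $q_t=\pm\infty$. Vacuous forecasts alone can keep $|E_T|\le1$, so the aim is to control $E_T$ while avoiding them on well-behaved data.

Wang & Hyndman (2024) prove that $|E_T|\le c\,g(T)+h$, where the first term is set by the controller and the second is due to the delay. We determine how small the delay term can be made, using the **delay-compensated multi-step conformal prediction** (DcMCP) method. Our main result, Proposition 3.1, is a finite-sample inequality for arbitrary scores. As $h\to\infty$, it has the following consequences for a single tuning, uniformly in $T$.

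- For all scores, $-(\alpha+o(1))h\le E_T\le(1-\alpha+o(1))h$.
- If recent scores have discrepancy at most $M\ell^\nu$ on windows of length $\ell$, then $|E_T|\le(1+o(1))Mh^\nu$ and the forecast is not vacuous. The method does not know $M$, $\nu$ or the score distribution.
- For weakly dependent scores, the root mean square of $E_T$ is $O(\sqrt h)$. For i.i.d. continuous scores and $T\ge h$, it is $(1+o(1))\sqrt{\alpha(1-\alpha)h}$.

Propositions 3.3 and 4.1 give matching lower bounds. Proposition 3.4 shows when the original quantile tracking iteration shares the improved order, and when it really does incur an error of order $h$.

## 2 Related work

### 2.1 Conformal prediction with immediate feedback

For $h=1$, **adaptive conformal prediction** (Gibbs & Candès 2021) obtains long-run coverage by feeding past errors back into the nominal level. **Conformal PID control** (Angelopoulos, Candès & Tibshirani 2023) feeds them back into the threshold through a saturation function. Gui, Barber & Ma (2026) keep a baseline prediction set and replace it by a vacuous one only when a coverage constraint requires it. They find the optimal cost of doing so on i.i.d. data. We borrow both saturation and the idea of occasionally overriding a baseline.

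### 2.2 Conformal prediction for multi-step forecasting

The result we improve covers the **autocorrelated multi-step conformal prediction** (AcMCP) method. It comes from Propositions 3.3 and 3.5 of Wang & Hyndman (2024). We state it in our indexing and in the form of Corollary 2 of their November 2026 revision.

**Theorem 2.1** (Wang & Hyndman 2024)**.** *Let $q_t=\hat q_t+r_t(E_{t-h})$, where $|s_t-\hat q_t|<b\le\infty$. Suppose that, for $t>h$, $r_t(x)\ge b$ when $x\ge c\,g(t-h)$ and $r_t(x)\le-b$ when $x\le-c\,g(t-h)$. Here $c>0$, and $g$ is nonnegative, nondecreasing and sublinear. Then, for all $T\ge1$,*

$$|E_T|\le c\,g(T)+h. \tag{1}$$

Hallberg Szabadváry (2024) applies adaptive conformal prediction at each horizon, and Ding, Gibbs & Tibshirani (2025) treat delayed feedback at several quantile levels. Recent bounds remain linear in the delay. El Halabi & Brandt (2026) interleave $h$ adaptive recursions with step size $\gamma$ and obtain $|E_T|\le h(1+\max\{\alpha,1-\alpha\}/\gamma)$. Their simulations suggest that the effect of delay depends on the memory of the scores. Overman & Bayati (2026) pay an additive term equal to the maximal delay. Wang, Zhou & Dobriban (2026) work with a bound on the total weight of pending forecasts.

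Liu (2026) enforces the one-sided constraint $E_T\le0$ under a fixed delay by running parallel copies of a controller. We know of no earlier two-sided bound whose delay term adapts to the data.

### 2.3 Delay compensation

Accounting for corrections that have been issued but not yet observed is an old idea. It underlies the reorder rule of Vassian (1955) and the **Smith predictor** (Smith 1957). In linear systems it reduces the controlled error to a forecast error over the delay, which is the minimum-variance bound (Åström 1970). Wang, Zhou & Dobriban (2026) also adjust their controller state for pending forecasts when breaking ties.

In our setting the corrections are bounded, and their effect depends on scores that may be adversarial. The task is to obtain a bound that involves only the scores and the baseline, and not the controller's own trajectory.

## 3 Delay-compensated conformal prediction for time series

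### 3.1 Setup

Each horizon is handled separately, so we fix $h\ge1$. Scores are real numbers indexed by $t\in\mathbb Z$, and those with $t\le0$ serve only for calibration. Intervals of time consist of consecutive integers. Let $\alpha_*=\min\{\alpha,1-\alpha\}$.

**Baseline.** Choose $\rho\in[0,\alpha_*)$ and let $\mathcal A=\{\alpha-\rho,\alpha,\alpha+\rho\}$. At time $t-h$, a baseline supplies finite thresholds $\hat q_t(a)$ for the nominal levels $a\in\mathcal A$. These thresholds are arbitrary and may include the AcMCP forecast of the score. When $\rho=0$, only one baseline sequence is needed, as in Theorem 2.1.

Set $\hat q_t(0)=+\infty$ and $\hat q_t(1)=-\infty$. If the scores lie in $(-b,b)$, then $\pm b$ can be used instead. Define

$$\xi_t(a)=\mathbb 1\{s_t>\hat q_t(a)\}-a\quad(t\ge1),\qquad \xi_t(a)=0\quad(t\le0).$$

Note that $\xi_t(0)=\xi_t(1)=0$.

**Blocks.** Choose an integer $m\ge1$, and let $B_j=((j-1)m,jm]$. Put

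$$k=1+\lceil(h-1)/m\rceil,\qquad L=km,\qquad W=5L/\alpha_*,$$

so that $h+m-1\le L\le h+2m-2$. Let $\kappa=\rho$ if $\rho>0$, and $\kappa=\alpha_*$ if $\rho=0$.

**Local discrepancy.** The baseline's coverage error over the last $h$ periods and its *local discrepancy* are

$$Z_T=\sum_{t=T-h+1}^T\xi_t(\alpha),\qquad D_T(\ell)=\max_{a\in\mathcal A}\ \max_{I\subseteq(T-W,T],\ |I|\le\ell}\Big|\sum_{t\in I}\xi_t(a)\Big|,$$

where $I$ ranges over intervals. We always have $D_T(\ell)\le\ell$.

### 3.2 The DcMCP method

DcMCP issues $q_t=\hat q_t(A_t)$. Set $A_t=\alpha$ for $t\le0$. The levels $A_t$ in block $j\ge1$ are chosen as follows.

1. *Prediction.* Predict the cumulative error at the start of the block, counting each of the last $k-1$ blocks at its nominal levels:
$$X_j=E_{(j-k)m}+\sum_{t=(j-k)m+1}^{(j-1)m}(A_t-\alpha).$$
2. *Choice of correction.* If $0<|X_j|<\rho m$, let $a_j=\alpha-\rho\operatorname{sgn}(X_j)$. Otherwise let $a_j=\mathbb 1\{X_j<0\}$.
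3. *Correction.* Use level $a_j$ for the first
$$N_j=\min\big\{m,\lfloor|X_j|/|a_j-\alpha|\rfloor\big\}$$
forecasts of the block, and level $\alpha$ for the rest.

The first forecast of $B_j$ is issued at time $(j-1)m+1-h\ge(j-k)m$, so $X_j$ is available when needed. Placing the correction in a single run is what allows its effect to be controlled by $D_T$.

### 3.3 Coverage guarantees

#### 3.3.1 Arbitrary scores

**Proposition 3.1.** *For any scores, any baseline and any $T\ge1$, write $D=D_T(m)$ and $N=\min\{m,(4D+2)/\kappa\}$. DcMCP has the following properties.*

*(a) Worst case:*
$$-(\alpha+\rho)L-1\le E_T\le(1-\alpha+\rho)L+1.$$

*(b) Data-dependent bound:*
$$|E_T-Z_T|\le4D+3kD_T(N)+2. \tag{2}$$

*(c) Size of the corrections:*
$$\sum_{t=1}^T|A_t-\alpha|\le2\sum_{1\le i\le T/m}D_{im}(m).$$
*Moreover, if $4D+2<\kappa m$, then at most $(2D+1)/\kappa$ forecasts in the block containing $T$ have $A_t\ne\alpha$. If also $\rho>0$, none of them is vacuous.*

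*Proof.* For $j\le0$ put $X_j=N_j=0$. Let

$$Y_j=X_j+\sum_{t\in B_j}(A_t-\alpha),\qquad \Xi_j=\sum_{t\in B_j}\xi_t(A_t).$$

Since $\mathrm{err}_t-\alpha=(A_t-\alpha)+\xi_t(A_t)$, we have

$$X_{j+1}=Y_j+\Xi_{j-k+1}. \tag{3}$$

For the same reason, $E_t=P_t+R_t$ for $t\in B_j$, where

$$P_t=X_j+\sum_{i\in B_j,\,i\le t}(A_i-\alpha),\qquad R_t=\sum_{i=(j-k)m+1}^t\xi_i(A_i).$$

Steps 2 and 3 move $P_t$ from $X_j$ towards zero without crossing it. They leave $|Y_j|<1$ unless $N_j=m$ and $a_j\in\{0,1\}$. Hence

$$|Y_j|=|X_j|-\sum_{t\in B_j}|A_t-\alpha|,\qquad |Y_j|\le\max\{1,|X_j|-\alpha_*m\}. \tag{4}$$

A block, or an initial part of one, splits into at most two intervals on which $A_t$ is constant. If it lies in $(T-W,T]$, the sum of $\xi_t(A_t)$ over it is therefore at most $2D$ in absolute value.

*Part (a).* Let $t\in B_j$ with $A_t\ne0$. Every $\xi_i(A_i)$ is at most $1-\alpha+\rho$. If $X_j\le\rho m$, then

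$$E_t=X_j+\sum_{i=j-k+1}^{j-1}\Xi_i+\sum_{i\in B_j,\,i\le t}(\mathrm{err}_i-\alpha)\le\rho m+(L-m)(1-\alpha+\rho)+m(1-\alpha),$$

and the right side equals $(1-\alpha+\rho)L$.

If $X_j>\rho m$, then $a_j=0$, so $t$ comes after the correction and $N_j<m$. Thus $P_t=Y_j<1$ and $E_t\le1+(1-\alpha+\rho)L$. The two cases also show that

$$P_t\le\max\{\rho m,1\}\quad\text{whenever }A_t\ne0. \tag{5}$$

If $A_t=0$, then $E_t=E_{t-1}-\alpha$. The upper bound follows by induction, and the lower bound is symmetric. In particular, $|E_t|\le L+1$ and $|X_j|\le(L+1)+(L-m)\le2L$ for all $t$ and $j$.

*Part (b) when $4D+2\ge\kappa m$.* Here $N=m$. Suppose $E_T>0$, and let $t\in[0,T]$ be the last time with $A_t\ne0$. Then $E_T=E_t-\alpha(T-t)$, so $T-t\le2L/\alpha_*$ by (a). All indices in $R_t$ therefore lie in $(T-W,T]$, which gives $R_t\le2kD$. Equation 5 and $\rho\le\kappa$ give $P_t\le4D+2$.

The case $E_T<0$ is symmetric, so $|E_T|\le(2k+4)D+2$. Since $h\le km$, we also have $|Z_T|\le kD$. This proves Equation 2.

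*Part (b) when $4D+2<\kappa m$.* Let $T\in B_j$ and $J=\lceil4k/\alpha_*\rceil$. We have $(2k-1+J)m\le2L+4L/\alpha_*\le W$. Hence the blocks with indices from $j-2k+2-J$ to $j-k$ lie in $(T-W,T]$, and they satisfy $|\Xi_i|\le2D\le\alpha_*m/2$. By Equations 3 and 4,

$$|X_{i+1}|\le\max\{2D+1,\ |X_i|-\alpha_*m/2\},\qquad j-k+1-J\le i\le j-1.$$

The starting value is at most $2L\le J\alpha_*m/2$. Since $|a_i-\alpha|\ge\kappa$, it follows that

$$|X_i|\le2D+1,\qquad N_i\le(2D+1)/\kappa\le N,\qquad j-k+1\le i\le j. \tag{6}$$

In particular, $|P_T|\le2D+1$.

Now compare $R_T$ with $\sum_{t=(j-k)m+1}^T\xi_t(\alpha)$. Their terms differ only on at most $k$ runs, each of length at most $N$. The two sums thus differ by at most $2kD_T(N)$. The second sum has between $h$ and $h+2m-2$ terms, so it differs from $Z_T$ by at most $2D$. Adding the three bounds proves Equation 2.

*Part (c).* Equations 3 and 4 give

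$$\sum_{t\in B_i}|A_t-\alpha|\le|Y_{i-1}|-|Y_i|+|\Xi_{i-k}|.$$

Summing over $1\le i\le\lceil T/m\rceil$ and using $|\Xi_i|\le2D_{im}(m)$ proves the first claim. The others follow from Equation 6, which gives $|X_j|<\rho m$ when $\rho>0$. □

*Remark.* If $\rho\le\alpha_*/2$ and $m\le\alpha_*h/4$, part (a) gives $|E_T|<h$. This is below the bound in Equation 1 for every $c$ and $g$. The main gain comes from part (b). For example, $m=h$ gives

$$|E_T|\le11D_T(h)+2. \tag{7}$$

The error accumulated over the whole history is thus controlled by the baseline's recent errors on windows of length $h$.

*Remark.* The proof uses only the miscoverage indicators of the baseline sets. It applies unchanged to two-sided intervals, with $\mathbb R$ and $\emptyset$ at levels 0 and 1. Coverage on a window $(T,T']$ is controlled through $E_{T'}-E_T$.

#### 3.3.2 Regular scores

We next remove the baseline from the bound. Let $G$ be a continuous survival function, let $M\ge1$, and let $\nu\in(0,1)$. We call the scores *$(G,M,\nu)$-regular* on a set of times $\mathcal T$ if

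$$\Big|\sum_{t\in I}\big(\mathbb 1\{s_t>q\}-G(q)\big)\Big|\le M|I|^\nu\quad\text{for all }q\in\mathbb R\text{ and all intervals }I\subseteq\mathcal T. \tag{8}$$

This is a property of an individual sequence. Larger values of $\nu$ allow longer memory.

The *rolling baseline* takes $\hat q_t(a)$ to be the $\lceil(1-a)n\rceil$th smallest of $s_{t-h-n+1},\ldots,s_{t-h}$. By *tuned DcMCP* we mean DcMCP with this baseline and

$$m=\lceil h/\lambda\rceil,\qquad n=\lceil h\lambda\rceil,\qquad \rho=\alpha_*/(2\lambda),\qquad\text{where }\lambda=(1+\log h)^3.$$

All limits below are taken as $h\to\infty$ with $\alpha$ fixed. By Proposition 3.1(a), tuned DcMCP satisfies, on every sequence,

$$-(\alpha+o(1))h\le E_T\le(1-\alpha+o(1))h. \tag{9}$$

**Proposition 3.2.** *Use the rolling baseline with $n\ge m$ and $\rho>0$. Suppose the scores are $(G,M,\nu)$-regular on $(T-W-h-n,T]$, with no condition on earlier scores. Then*

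$$|E_T-Z_T|\le\Delta:=10Mm^\nu+6kM(10Mm^\nu/\rho)^\nu,\qquad |E_T|\le Mh^\nu+Mhn^{\nu-1}+\Delta.$$

*If $10Mm^\nu<\rho m$, then $q_T$ is finite and $|G(q_T)-\alpha|\le\rho+Mn^{\nu-1}$.*

*In particular, for each fixed $M$ and $\nu$, tuned DcMCP satisfies*

$$|E_T|\le(1+o(1))Mh^\nu,\qquad G(q_T)=\alpha+o(1),$$

*uniformly in $T$, $G$ and the scores.*

*Proof.* Let $t\in(T-W,T]$, $t\geq1$, and $a\in\mathcal A$. At most $an$ calibration scores exceed $\hat q_t(a)$, and more than $an$ exceed any smaller number. Equation 8 and the continuity of $G$ give

$$|G(\hat q_t(a))-a|\le Mn^{\nu-1}. \tag{10}$$

On an interval $I$, bound $\hat q_t(a)$ by its minimum and its maximum over $I$, and apply Equation 8 at those two values. This gives

$$D_T(\ell)\le M\ell^\nu+M\ell n^{\nu-1}.$$

Taking $\ell=h$ bounds $|Z_T|$. For $\ell\le n$ the right side is at most $2M\ell^\nu$, so $4D_T(m)+2\le10Mm^\nu$. The finite-sample claims now follow from Proposition 3.1(b), (c) and Equation 10.

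Under the tuning, $hn^{\nu-1}$ and $m^\nu$ are $o(h^\nu)$. The second term of $\Delta$ is $O(\lambda^{1+\nu}h^{\nu^2})=o(h^\nu)$. Finally, $10Mm^\nu<\rho m$ for large $h$. □

With $m=n=h$, Equation 7 gives the simpler bound $|E_T|\le22Mh^\nu+2$ at every horizon.

#### 3.3.3 Lower bounds

Fix $G$, let $F=1-G$, and let $\varphi$ be the golden ratio. Define $v_t=F^{-1}(\{t\varphi+1/2\})$, where the braces denote the fractional part and $F^{-1}$ is the left-continuous inverse.

An irrational rotation with bounded partial quotients has discrepancy $O(\log \ell)$, in counts, over any $\ell$ consecutive terms (Kuipers & Niederreiter 1974, Chapter 2, Theorem 3.4). For the sequence $v$, the left side of Equation 8 is therefore at most $\omega(|I|)$, where $\omega(\ell)=C_0\log(2\ell)$ and $C_0$ is an absolute constant.

For the rest of Section 3, fix $\nu\in(0,1)$ and any $M$ large enough that

$$3\omega(\ell)\le(M-1)\ell^\nu\quad\text{for all }\ell\ge1. \tag{11}$$

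Let $\mathcal R$ be the class of sequences that are $(G,M,\nu)$-regular on $\mathbb Z$. It contains $v$. For a given method, put

$$\mathcal E_h=\sup_{s\in\mathcal R}\sup_T|E_T|.$$

**Proposition 3.3.** *For each $h$, consider a method whose threshold $q_t$ is a function of $(s_i)_{i\le t-h}$. The method may know $G$, $M$ and $\nu$. Suppose that on $v$ the limit inferior of its fraction of vacuous forecasts is $\varepsilon_h$, where $\varepsilon_h\to0$. Then:*

*(a) $\mathcal E_h\ge(1-o(1))Mh^\nu$.*

*(b) Over all score sequences and times, $\sup E_T-\inf E_T\ge(1-\varepsilon_h)h$. If $\mathcal E_h=o(h)$, then also $\sup E_T\ge(1-\alpha-o(1))h$ and $\inf E_T\le-(\alpha-o(1))h$.*

*Proof.* Run the method on $v$. Some window $U=(T-h,T]$ with $T\ge h$ contains at most $\varepsilon_hh$ vacuous forecasts. Divide the other times in $U$ into the misses $S_1$ and the covers $S_0$.

Changing scores in $U$ does not affect any $q_t$ with $t\le T$. We can therefore reverse the outcomes at any chosen times in $S_0\cup S_1$ by changing only the scores at those times.

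Let $K=\sup_t|E_t|$ on $v$. The number of misses in an interval $I\subseteq U$ is within $2K$ of $\alpha|I|$. Hence

$$|S_1|\ge(\alpha-\varepsilon_h)h-2K,\qquad |S_0|\ge(1-\alpha-\varepsilon_h)h-2K.$$

Also $|S_0|+|S_1|\ge(1-\varepsilon_h)h$ and $K\le\mathcal E_h$. Reversing all of $S_0$, or all of $S_1$, proves (b).

For (a), we may assume $K<Mh^\nu$. Suppose that $E_T\le0$ on $v$. In the other case, use $S_0$ and $1-\alpha$ in place of $S_1$ and $\alpha$. Fix $\delta\in(0,1)$, let

$$w=\left\lceil\frac{\alpha h^{1-\nu}}{(1-\delta)M}\right\rceil,$$

and reverse the outcome at every $w$th element of $S_1$. On the new sequence,

$$E_T\le-\lfloor|S_1|/w\rfloor\le-(1-\delta-o(1))Mh^\nu.$$

It remains to check that the new sequence lies in $\mathcal R$. Let $I$ have length $\ell$. Using $\min\{\ell,x\}\le\ell^\nu x^{1-\nu}$, we have

$$|S_1\cap I|\le\alpha\min\{\ell,h\}+\min\{\ell,2K\}\le\ell^\nu\big(\alpha h^{1-\nu}+(2K)^{1-\nu}\big).$$

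At most $1+|S_1\cap I|/w$ scores in $I$ were changed. Since $K=o(h)$, this number is at most $1+(1-\delta/2)M\ell^\nu$ for large $h$, uniformly in $I$. Each change alters the sum in Equation 8 by at most one.

Choose $\ell_0$ such that $\omega(\ell)+1\le\delta M\ell^\nu/2$ for $\ell\ge\ell_0$. Equation 8 then holds for these $\ell$. For large $h$ we have $w\ge\ell_0$, so a shorter interval contains at most one changed score, and Equation 11 applies. As $\delta$ was arbitrary, (a) follows. □

Thus $(1+o(1))Mh^\nu$ is the minimax coverage error on $\mathcal R$ among deterministic methods that are rarely vacuous on $\mathcal R$. No such method attaining it can improve either side of Equation 9.

### 3.4 Quantile tracking without compensation

We now ask how much of this improvement is available to the quantile tracking iteration of Wang & Hyndman (2024, Proposition 3.4). We give it the advantage of starting at the true quantile.

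**Proposition 3.4.** *Let $G$ be Lipschitz, with $G(q^*)=\alpha$ and $f=-G'(q^*)>0$. Consider $q_t=q^*+\eta_hE_{t-h}$.*

*(a) If $f\eta_hh\to\tau\in(0,\pi/2)$, then $\mathcal E_h=O(h^\nu)$.*

*(b) If $f\eta_hh\to\tau\in(\pi/2,\infty)$, then $\liminf\mathcal E_h/h>0$.*

*(c) If $\eta_h=\eta>0$ does not depend on $h$, then $\mathcal E_h\ge(\alpha-o(1))h$.*

The proof is in Appendix A.1. Part (a) improves Equation 1 without changing the algorithm, but it relies on the starting value and on a learning rate matched to the density. Parts (b) and (c) show that, for larger learning rates, no better analysis can remove the linear delay term.

## 4 Stochastic examples

### 4.1 Weakly dependent scores

Let the scores be adapted to a filtration $(\mathcal F_t)$, and let each $q_t$ be $\mathcal F_{t-h}$-measurable. The scores and the continuous survival function $G$ may depend on $h$. Using a dependence coefficient of the type in Dedecker & Prieur (2005), define

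$$\beta_{t,j}=\sup_q|\mathbb P(s_t>q\mid\mathcal F_{t-j})-G(q)|.$$

We assume that

$$\mathbb E\beta_{t,j}\le C_1\theta^j\quad\text{for all }t\text{ and }j\ge1, \tag{12}$$

where $C_1$ and $\theta\in(0,1)$ do not depend on $h$. Choose $q^*$ with $G(q^*)=\alpha$. The error of this oracle threshold over the last $h$ periods is

$$Z_T^*=\sum_{t=T-h+1}^T(\mathbb 1\{s_t>q^*\}-\alpha).$$

**Proposition 4.1.** *Under Equation 12, $\|Z_T^*\|_2=O(\sqrt h)$, and the following hold uniformly in $T\ge h$.*

*(a) Tuned DcMCP satisfies $\|E_T-Z_T^*\|_2=o(\sqrt h)$ and $\sup_t\mathbb E|G(q_t)-\alpha|\to0$.*

*(b) Any method with $\max_{T-h<t\le T}\mathbb E|G(q_t)-\alpha|\to0$ satisfies $\|E_T\|_2\ge\|Z_T^*\|_2-o(\sqrt h)$.*

*Proof.* Sums without limits run over $T-h<t\le T$. For thresholds as in (b), let

$$d_t=\mathbb 1\{s_t>q_t\}-G(q_t)-\mathbb 1\{s_t>q^*\}+\alpha.$$

Then $|d_t|\le2$. Conditioning on $\mathcal F_{t-h}$ gives

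$$\mathbb E|d_t|\le2\mathbb E|G(q_t)-\alpha|+2C_1\theta^h\le\varepsilon,$$

for some $\varepsilon\to0$. For $1\le j<h$, the threshold $q_{t+j}$ is $\mathcal F_t$-measurable, so $|\mathbb E(d_{t+j}\mid\mathcal F_t)|\le2\beta_{t+j,j}$. Therefore

$$\mathbb E\Big(\sum d_t\Big)^2\le2h\varepsilon+2h\sum_{j\ge1}\min\{2\varepsilon,4C_1\theta^j\}=o(h). \tag{13}$$

The same covariance calculation gives $\|Z_T^*\|_2^2=O(h)$.

*Part (b).* We use the minimum-variance argument of Åström (1970). Write $E_T=V+Z_T^*+\sum d_t$, where

$$V=E_{T-h}+\sum(G(q_t)-\alpha)$$

is $\mathcal F_{T-h}$-measurable. Since $\beta_{t,j}\le1$,

$$\|V+Z_T^*\|_2\ge\|Z_T^*-\mathbb E(Z_T^*\mid\mathcal F_{T-h})\|_2\ge\|Z_T^*\|_2-\sum_{j\ge1}(C_1\theta^j)^{1/2}.$$

Equation 13 completes the proof of (b).

*Part (a).* We first show that the scores are regular with high probability. Let $\mathcal T=(T-W-h-n,T]$ and $p=\lceil5\log h/\log(1/\theta)\rceil$. For large $h$, we have $|\mathcal T|\le h^2$ and $p\le h$. By Markov's inequality, $\sum_{t\in\mathcal T}\beta_{t,p}\le1$ except with probability $C_1h^{-3}$.

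Fix $q$ and an interval $I\subseteq\mathcal T$ of length $\ell\ge p$. Along each residue class modulo $p$, the variables

$$\mathbb 1\{s_t>q\}-\mathbb P(s_t>q\mid\mathcal F_{t-p})$$

are martingale differences bounded by one. Each class has at most $2\ell/p$ terms in $I$. By Azuma's inequality, its sum exceeds $(40\ell\log h/p)^{1/2}$ in absolute value with probability at most $2h^{-10}$.

Take a union bound over the $p$ classes, at most $h^4$ intervals, and a grid with $G(q)=i/h^2$ for $0<i<h^2$. Monotonicity extends the bound to all $q$ at a cost of $\ell/h^2\le1$. For $\ell<p$, use the trivial bound $\ell\le\sqrt{p\ell}$. Hence, with probability $1-O(h^{-3})$, the scores are $(G,M,1/2)$-regular on $\mathcal T$, with

$$M=\sqrt{40p\log h}+2=O(\log h).$$

On this event, the finite-sample part of Proposition 3.2 and Equation 10 give

$$|E_T-Z_T|+\sum|G(\hat q_t(\alpha))-\alpha|\le\Delta+Mh/\sqrt n=O\big(\sqrt{h/\log h}\big).$$

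Off the event, the left side is $O(h)$ by Proposition 3.1(a). Its $L^2$ norm is therefore $o(\sqrt h)$. By Equation 10, Equation 13 applies to the thresholds $\hat q_t(\alpha)$. For these thresholds,

$$Z_T-Z_T^*=\sum d_t+\sum(G(\hat q_t(\alpha))-\alpha),$$

which proves the first claim. The regularity event can be constructed for every $T\ge1$, and on it $|G(q_T)-\alpha|\le\rho+M/\sqrt n$ for large $h$. This proves the second claim. □

For i.i.d. continuous scores, $\|Z_T^*\|_2=\sqrt{\alpha(1-\alpha)h}$. Part (b) includes randomized methods, since an independent seed can be added to the filtration.

### 4.2 Linear autoregressive process

Let $y_t=\sum_{i\ge0}\psi_i\epsilon_{t-i}$ be a causal stationary autoregression, so that $\psi_0=1$ and the $\psi_i$ decay geometrically. Suppose the innovations are i.i.d., with mean zero and a density bounded by $f_{\max}$. Take as the score the optimal $h$-step forecast error, which is the MA($h-1$) process

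$$s_t=\sum_{i<h}\psi_i\epsilon_{t-i}.$$

For $j\ge h$ we have $\beta_{t,j}=0$. For $j<h$, let $R=\sum_{j\le i<h}\psi_i\epsilon_{t-i}$. The variable $s_t-R$ is independent of $\mathcal F_{t-j}$ and has density at most $f_{\max}$. Thus $\beta_{t,j}\le f_{\max}(|R|+\mathbb E|R|)$, and

$$\mathbb E\beta_{t,j}\le2f_{\max}\,\mathbb E|\epsilon_0|\sum_{i\ge j}|\psi_i|.$$

Equation 12 holds uniformly in $h$, so the root mean square of $E_T$ is $O(\sqrt h)$. This covers the AR(2) model simulated by Wang & Hyndman (2024), taken with Gaussian innovations and known coefficients.

## 5 Discussion

Feedback cannot correct the last $h$ forecasts, but their combined error is often much smaller than $h$. DcMCP removes the older errors, up to the remainder in Equation 2, and the lower bounds show that what is left is unavoidable.

The gain is mainly for long horizons. Propositions 3.1 and 3.2 hold for every $h$, but the optimal constants are asymptotic, and our tuning approaches them only logarithmically. We have not evaluated the method empirically.

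When score fluctuations persist for the whole horizon, as for a random walk, we claim no improvement in order, and DcMCP may issue vacuous forecasts. In that case it may help to predict the pending errors from updated shorter-horizon forecasts. The boundary case $\tau=\pi/2$ of Proposition 3.4 also remains open.

## Appendix A Proof

### A.1 Proof of Proposition 3.4

*Proof.* We use two classical facts about the equation $x'(u)=-\tau x(u-1)$ (Hayes 1950; Hale & Verduyn Lunel 1993). If $0<\tau<\pi/2$, its zero solution is uniformly exponentially stable. If $\tau>\pi/2$, the characteristic equation $z+\tau e^{-z}=0$ has a root with positive real part.

**Score sequences.** We consider scores $s_t=s_t'+\delta_h\mathbb 1\{1\le t\le h\}$. For $s'$, the left side of Equation 8 will be at most $\phi_h$ on intervals of length at most $h$.

- In (a), take $s'\in\mathcal R$, $\delta_h=0$ and $\phi_h=Mh^\nu$.
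- In (b) and (c), take $s'=v$, $\delta_h=h^{\nu/2-1}$ and $\phi_h=\omega(h)$.

The second sequence belongs to $\mathcal R$ for large $h$. To see this, split an interval of length $\ell$ at $0$ and $h$. By Equation 11, its discrepancy is at most

$$3\omega(\ell)+\mathrm{Lip}(G)\,\delta_h\min\{\ell,h\}\le\big(M-1+\mathrm{Lip}(G)h^{-\nu/2}\big)\ell^\nu.$$

Let $p_t=G(q_t-\delta_h\mathbb 1\{t\le h\})-\alpha$ for $t\ge1$, and $p_t=0$ for $t\le0$. On an interval $I=(t,t']$ of length at most $h$, bound the shifted thresholds by their extreme values. This gives

$$|I|\min_{i\in I}p_i-\phi_h\le E_{t'}-E_t\le|I|\max_{i\in I}p_i+\phi_h. \tag{14}$$

**Scaling limit.** Suppose that times $t_h\ge1$ and values $K_h=|E_{t_h}|$ satisfy $\phi_h=o(K_h)$ and $K_h=o(h)$, and that $\chi_h=fh\delta_h/K_h$ is bounded. Suppose also that

$$x_h(u)=E_{t_h+\lfloor uh\rfloor}/K_h$$

is bounded, uniformly in $h$, on compact subsets of a domain that is either $(-\infty,0]$ or $\mathbb R$. Differentiability of $G$ at $q^*$ gives

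$$p_t=\frac{K_h}{h}\Big(-\tau x_h(u-1)+\chi_h\mathbb 1\{1\le t\le h\}+o(1)\Big),\qquad u=\frac{t-t_h}{h},$$

uniformly for $u$ in compact sets. By Equation 14, $|x_h(u')-x_h(u)|\le C|u'-u|+o(1)$ on each compact set.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a locally Lipschitz function $x$. We may also assume that $\chi_h\to\chi$ and $-t_h/h\to u_0\in[-\infty,0]$. Apply Equation 14 to the cells of a partition, let $h\to\infty$, and then let the mesh tend to zero. We obtain

$$x'(u)=-\tau x(u-1)+\chi\mathbb 1\{u_0\le u\le u_0+1\}\quad\text{a.e.},\qquad |x(0)|=1. \tag{15}$$

If $u_0$ is finite, then $x=0$ on $(-\infty,u_0]$. If $u_0=-\infty$, the last term of the differential equation is absent.

**Part (a).** Suppose that $\mathcal E_h/h^\nu\to\infty$ along a subsequence. Choose $K_h'<\mathcal E_h$ with $h^\nu=o(K_h')$ and $K_h'=o(h)$. Take a sequence in $\mathcal R$ on which $|E_t|$ reaches $K_h'$, and let $t_h$ be the first such time.

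Then $K_h'\le K_h\le K_h'+1$, and $|x_h|\le1$ on $(-\infty,0]$. The limit is a bounded solution of the homogeneous equation on $(-\infty,0]$. Exponential stability, applied from starting times tending to $-\infty$, forces $x(0)=0$. This contradicts Equation 15.

**Part (b).** Suppose that $\mathcal E_h=o(h)$ along a subsequence. Let $z_0$ be a characteristic root with positive real part. There are countably many roots, so we can choose $\mu\in(0,\operatorname{Re}z_0)$ that is not the real part of any of them.

Since $E_t$ is bounded, some $t_h\ge1$ maximizes $e^{-\mu t/h}|E_t|$. We have $q_t=q^*$ for $t\le h$, so Equation 14 gives $E_h\sim fh\delta_h=fh^{\nu/2}$. Moreover, $e^{-\mu}E_h\le K_h\le\mathcal E_h$ and $|x_h(u)|\le e^{\mu u}$. The scaling limit therefore applies on $\mathbb R$, and $|x(u)|\le e^{\mu u}$.

If $u_0$ is finite, multiply the differential equation by $e^{-z_0u}$ and integrate over $\mathbb R$. The integrals converge because $\operatorname{Re}z_0>\mu$. Since $z_0+\tau e^{-z_0}=0$, we obtain

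$$\chi\int_{u_0}^{u_0+1}e^{-z_0u}\,du=0.$$

The integral is nonzero because $|e^{-z_0}|<1$. Hence $\chi=0$, and solving forward from $u_0$ gives $x\equiv0$.

If $u_0=-\infty$, then $e^{-\mu u}x(u)$ is bounded. Its Fourier transform, as a tempered distribution in $\zeta$, vanishes after multiplication by $\mu+i\zeta+\tau e^{-\mu-i\zeta}$. This function is smooth and has no real zeros, so again $x\equiv0$. Both cases contradict $|x(0)|=1$.

**Part (c).** Let $t_0=\lceil h^{1-\nu/4}\rceil$. For $t_0\le t\le h$, Equation 14 gives

$$E_t\ge(f+o(1))h^{\nu/4}-\omega(h)\to\infty.$$

Hence $q_t\to\infty$ and $p_t\to-\alpha$, uniformly on $(h+t_0,2h]$. Since $E_{h+t_0}\le E_h+t_0=o(h)$, a further application of Equation 14 gives $E_{2h}\le-(\alpha-o(1))h$. □
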